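# Stochastic Online Learning with Feedback Graphs: A Short Proof of Finite-Time and Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marinov, Mohri and Zimmert showed that one algorithm for stochastic online learning with feedback graphs can be nearly optimal in finite time and, up to a constant, asymptotically. We give a short, self-contained proof of their theorem. Our algorithm runs phased elimination and re-measures the long-eliminated arms whenever the phase index doubles. Its analysis consists of three lemmas and uses no concentration result beyond Hoeffding's inequality. We also give short proofs of the accompanying lower bounds.

## 1 Introduction

In stochastic online learning, a learner repeatedly chooses among $K$ arms with unknown reward distributions. What it sees after each choice is described by a *feedback graph* (Mannor and Shamir, 2011): playing an arm reveals the rewards of its neighbors. Bandit feedback and full information are the two extreme cases.

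Many regret bounds for this problem involve a combinatorial parameter of the graph. Caron et al. (2012) used clique covers, Buccapatnam et al. (2014) dominating sets, and Cohen et al. (2016) and Lykouris et al. (2020) independent sets. The optimal asymptotic regret is instead of order $c^*\log T$, where $c^*$ is the value of a linear program (LP). Wu et al. (2015) and Li et al. (2020) attained this rate, with additive terms that can be very large.

Marinov, Mohri and Zimmert (2022) identified a second LP quantity $d^*$, which captures the finite-time cost of learning. Their main result, Theorem 5.2, gives an algorithm with

$$
\mathsf{Reg}(T)=O\big(\log^2(1/\Delta_{\min})\,d^*+c^*\log T+\gamma K\log K\big),\tag{1}
$$

where $\Delta_{\min}$ is the smallest positive gap and $\gamma$ is the domination number. We know of no other proof of (1). Wagenmaker and Foster (2023) study non-asymptotic instance optimality in a more general setting.

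Several of our ingredients come from earlier work. Phased elimination goes back to Even-Dar et al. (2006) and Auer and Ortner (2010). We adapt from the BARBAR algorithm of Gupta et al. (2019) the random choice of arms within a phase and the re-estimation of gaps from that phase alone. Wagenmaker et al. (2021) choose allocations by minimizing their estimated regret. Estimating an instance and then verifying the estimate appears in Karnin (2016), Lattimore and Szepesvári (2017) and Dong and Ma (2022). From Marinov et al. we keep the covering LP, an exchange argument for optimal arms, and the idea of requiring accuracy only in a recent window of phases.

We prove (1) with no additional assumption, allowing any number of optimal arms. Our algorithm does not need to know $T$, and the last term improves to $\gamma\sqrt K\log K+K$. The main simplification is to use two separate LPs, one for the remaining candidates and one for arms eliminated long ago. The first compares directly with $d^*$ and the second with $c^*$. The complete proof is in Section 5 and Appendix A.

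## 2 Learning scenario

The learner knows an undirected graph $G$ on $[K]$ with a self-loop at each vertex. We write $N_i$ for the neighborhood of $i$, and $\gamma$ for the smallest size of a set that meets every $N_i$. Reward vectors are i.i.d. across rounds. The reward of arm $i$ has mean $\mu_i\in[0,1]$ and is sub-Gaussian with variance proxy $1$. In the lower bounds, the rewards are independent Gaussians of variance $1/\sqrt2$.

At round $t$, the learner plays an arm $i_t$ and observes the rewards of the arms in $N_{i_t}$. With $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, its regret is

$$
\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{i_t}.
$$

Let $I^*$ be the set of optimal arms. We assume that some arm is sub-optimal, since otherwise the regret is zero.

Logarithms are in base $2$, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. We write $\epsilon_s=2^{-s}$ and $x(B)=\sum_{j\in B}x_j$, and $\vee$ denotes the coordinatewise maximum.

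## 3 Complications in the previous analysis

The asymptotic complexity of an instance is

$$
c^*=\min_{x\ge0}\ \langle x,\Delta\rangle\qquad\text{s.t.}\quad x(N_i)\ge\Delta_i^{-2}\quad\forall i\notin I^*.\tag{LP1}
$$

In each phase, Marinov et al. solve one empirical LP that constrains all arms. Three features of this design lengthen its analysis.

**Pooled samples.** An eliminated arm is guaranteed only about $\Delta_i^{-2}$ new observations per phase, so confidence must accumulate over many adaptive phases. This takes the time-uniform inequality of Zhao et al. (2016) and a chain of five lemmas. We collect these observations in occasional large batches, so every estimate comes from a single phase.

**One LP for two purposes.** Their LP is compared with $d^*$ through an intermediate LP and a sum of solutions over all scales. It is compared with $c^*$ through a further relaxation. We bound the value of each of our LPs by rescaling one optimal solution.

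**Rounding.** Rounding up the solution can cost $K$ per phase, which they avoid with a second, buffered algorithm. Drawing arms at random removes this step.

One point needs more care. Summing the per-phase estimate in their Appendix B.2 gives the factor $\log(1/\Delta_{\min})\log(K/\Delta_{\min})$ in front of $d^*$. To obtain the factor stated in (1), we slowly lower the price of the remaining candidates while none of them is being eliminated.

## 4 Instance-dependent finite-time bounds

Let $\Gamma_s=\{i:\Delta_i\le2\epsilon_s\}$. The cost of examining these arms at precision $\epsilon_s$ is

$$
D(s)=\min_{x\ge0}\ \langle x,\Delta\vee\epsilon_s\rangle\qquad\text{s.t.}\quad x(N_i)\ge\epsilon_s^{-2}\quad\forall i\in\Gamma_s.\tag{LP2}
$$

Define

$$
S=\Big\lfloor\log\frac{|I^*|}{\Delta_{\min}}\Big\rfloor,\qquad d^*=\max_{0\le s\le S}D(s),\qquad \ell=\Big\lceil\log\frac{2}{\Delta_{\min}}\Big\rceil\le S+2.
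$$

This is the $d^*$ of Marinov et al. Including $s=0$ only keeps the range nonempty, because $D(0)\le D(1)$. As usual, the factor $\log(1/\Delta_{\min})$ in (1) is read as being at least $1$, so it is of order $\ell$. Appendix B.4 shows that this reading is necessary.

A term such as $d^*$ is needed because $c^*$ does not control the regret in finite time. Marinov et al. (Appendix C.2) prove a separation of order $K^{1/8}$. Their trade-off argument, applied to a simpler graph, gives a larger one. The upper bound does not use this result.

**Theorem 4.1.** *For every $K\ge163$ and $\epsilon\in(0,1/2]$, there are a graph on $K$ vertices and a horizon $T=\Theta(K/\epsilon^2)$ with the following property. For every algorithm, some instance with a unique optimal arm satisfies*

$$
\mathsf{Reg}(T)=\Omega\big(K^{1/4}(c^*+1/\Delta_{\min})\big).
$$

## 5 Algorithm and regret upper bounds

The algorithm stores one vector $h\in[0,1]^K$, intended as a lower bound on $\Delta$. Arms with $h_i=0$ are *active*, and the others are *eliminated*. Let $h_{\min}$ be the smallest positive entry of $h$, or $1$ if there is none.

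### 5.1 Algorithm

At the start of phase $s$, set

$$
A=\{i:h_i=0\},\qquad k=\log(h_{\min}/\epsilon_s),\qquad p=\epsilon_s/k.
$$

Roughly, $k$ counts the phases since the last elimination, and $p$ is the price of playing an active arm. The *search* LP covers the active arms:

$$
\min_{x\in[0,\epsilon_s^{-2}]^K}\ \langle x,h\vee p\rangle\qquad\text{s.t.}\quad x(N_i)\ge\epsilon_s^{-2}\quad\forall i\in A.\tag{LP3}
$$

If $s$ is a power of two, let $B=\{i:h_i\ge\epsilon_s^{1/4}\}$. The *audit* LP covers these arms:

$$
\min_{y\in[0,\epsilon_s^{-1/2}]^K}\ \langle y,h\rangle\qquad\text{s.t.}\quad y(N_i)\ge h_i^{-2}\quad\forall i\in B.\tag{LP4}
$$

In all other phases, $B=\emptyset$ and $y=0$.

In both LPs, the upper limit on the coordinates is at least every right-hand side. Truncating at that limit preserves feasibility, so the limits do not affect the optimal values.

> **Algorithm 1.** Set $h=0$, $\alpha=2^{17}$ and $s_0=\lceil\frac14\log K\rceil$. For $s=s_0,s_0+1,\dots$:
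>
> 1. Compute optimal solutions $x_s$ and $y_s$ as above, and let $z_s=x_s+y_s$.
> 2. Play $\lceil\alpha s\|z_s\|_1\rceil$ arms, drawn independently from the distribution $z_s/\|z_s\|_1$.
> 3. For $i\in A\cup B$, let $\hat\mu_i$ be the average observed reward of $i$ in this phase, clipped to $[0,1]$, or $0$ if $i$ was not observed. Let $b_i=(h_i\vee\epsilon_s)/8$ and
> $$u_i=\max_{j\in A\cup B}(\hat\mu_j-b_j)-(\hat\mu_i+b_i).$$
> 4. For $i\in A\cup B$, write $h_i\leftarrow u_i$ if $u_i\ge\epsilon_s$, and $h_i\leftarrow0$ otherwise.

A positive entry written in phase $r$ lies in $[\epsilon_r,1]$, so we always have $k\ge1$ and $p\le\epsilon_s$. The arm attaining the maximum in step 3 has $u_i<0$, so $A$ is never empty. Hence every phase satisfies

$$
4^s\le\|z_s\|_1\le2K4^s,\qquad K\le16^s,\tag{2}
$$

where the last inequality follows from $s\ge s_0$.

### 5.2 Regret bound

We let the algorithm run forever, so that every phase is defined. Call a phase $s>s_0$ *valid* if, at its start,

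$$
h\le\Delta,\qquad \Delta_i\le2h_i\ \text{ for } i\notin A,\qquad \Delta_i<4\epsilon_s\ \text{ for } i\in A.\tag{3}
$$

Every entry of $h$ is regularly rewritten, so early errors are forgotten.

**Lemma 5.1.** *Each phase $s>s_0$ is valid with probability at least $1-2^{1-8s}$.*

In valid phases, each LP accounts for one of the two main terms of (1).

**Lemma 5.2.** *In a valid phase, $\langle y_s,\Delta\rangle\le8c^*+4K2^{-s/2}$.*

**Lemma 5.3.** *On every run, $\sum_{s\text{ valid}}s\,\langle x_s,\Delta\rangle\le480\,\ell^2d^*$.*

Adding these estimates gives the main theorem.

**Theorem 5.4.** *For every graph, every instance and every $T\ge1$, Algorithm 1 satisfies*

$$
\mathsf{Reg}(T)=O\big(\ell^2d^*+c^*\log T+\gamma\sqrt K\log K+K\big).
$$

The last two terms are $O(\gamma K)$. The theorem therefore implies both (1) and the version with $\gamma K$ stated in the appendix of Marinov et al.

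## 6 Regret lower bounds

The role of $d^*$ is justified by Lemma 6.1 of Marinov et al., which we reprove with an explicit constant.

**Lemma 6.1.** *Let $0\le s\le S$ and $\mu^*\le1-\epsilon_s$. For every algorithm, there are a horizon $T$ and an instance $\mu'$ with $0\le\mu'-\mu\le2(\Delta\vee\epsilon_s)$ on which $\mathsf{Reg}(T)\ge D(s)/1728$.*

For an arbitrary $\mu$ and $0\le s\le S$, the lemma applies to the instance $\mu/2$ at level $s+1$, where (LP2) has value $2D(s)$. Thus every algorithm has regret $\Omega(d^*)$ on some instance with the same graph.

## 7 Conclusion

Separating search from verification reduces the theorem of Marinov et al. to one concentration lemma and two LP comparisons. The resulting algorithm is randomized and solves at most two LPs per phase. We have not tried to optimize its constants, and we leave open whether the factor $\ell^2$ can be reduced to $\ell$.

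## A Regret upper bound proofs

We use Hoeffding's inequality: the average of $n$ independent rewards of an arm differs from its mean by more than $b$ with probability at most $2e^{-nb^2/2}$.

### A.1 Proof of Lemma 5.1

**Accuracy.** Call phase $r$ *accurate* if $|\hat\mu_i-\mu_i|\le b_i$ for all $i\in A\cup B$. Condition on the earlier phases. The number $n_i$ of observations of such an arm is binomial and independent of the rewards. Its mean is $\lambda\ge\alpha r\,z_r(N_i)\ge\alpha r/(8b_i)^2$. Clipping cannot increase the error, so

$$
\mathbb P(|\hat\mu_i-\mu_i|>b_i)\le2\,\mathbb E\,e^{-n_ib_i^2/2}\le2\exp\big(-\lambda(1-e^{-b_i^2/2})\big)\le2e^{-\lambda b_i^2/4}\le2e^{-512r}.
$$

Since $K\le16^r$, phase $r$ is inaccurate with probability at most $2^{-512r}$. Thus, with probability at least $1-2^{1-8s}$, all phases in $(s/64,s)$ are accurate. We show that phase $s$ is then valid.

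**Every entry is recent.** All entries are written in phase $s_0$, and a zero entry is rewritten in the next phase. A positive entry written in phase $r$ is at least $2^{-r}$. It is therefore rewritten no later than the first phase $r'\ge4r$ that is a power of two, and $r'<8r$. Hence, at the start of any phase $q>s_0$, every entry was last written in a phase in $(q/8,q)$.

**Recent entries are correct.** In an accurate phase, $u_i\le\Delta_i$. By the preceding paragraph, $h\le\Delta$ therefore holds at the start of every phase in $(s/8,s]$. This includes phase $s_0$ if it lies in that range, since there $h=0$.

Fix an arm $i$, and let $r\in(s/8,s)$ be the last phase before $s$ that wrote $h_i$. Since $h\le\Delta$ at the start of phase $r$, an optimal arm $i^*$ was active. In that phase, accuracy gives

$$
\Delta_i\ \ge\ u_i\ \ge\ \Delta_i-2b_{i^*}-2b_i\ \ge\ \Delta_i-\tfrac12(\Delta_i\vee\epsilon_r).
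$$

If $u_i\ge\epsilon_r$, then $\Delta_i\ge\epsilon_r$, and the value written is $u_i\ge\Delta_i/2$. If $u_i<\epsilon_r$, then $\Delta_i<2\epsilon_r$ and the value written is $0$. In that case $r=s-1$, so $\Delta_i<4\epsilon_s$. This proves (3). ∎

### A.2 Proof of Lemma 5.2

By (3), $h_i^{-2}\le4\Delta_i^{-2}$ for $i\in B$. Four times an optimal solution of (LP1) therefore meets the covering constraints of (LP4). Since $h\le\Delta$, this gives $\langle y_s,h\rangle\le4c^*$. Splitting the arms into eliminated and active ones,

$$
\langle y_s,\Delta\rangle\le2\langle y_s,h\rangle+4\epsilon_s\,y_s(A)\le8c^*+4K\epsilon_s^{1/2}.\qquad∎
$$

### A.3 Proof of Lemma 5.3

Fix a valid phase $s$, so that $s\ge2$. Let $V$ be the value of (LP3), and let $\delta=\max_{i\in A}\Delta_i$. By (3),

$$
\langle x_s,\Delta\rangle\le(2+\delta/p)\,V.\tag{4}
$$

Suppose that $0\le r\le S$ and $A\subseteq\Gamma_r$. Then $4^{s-r}$ times an optimal solution of (LP2) at level $r$ meets the covering constraints of (LP3). Since $h\vee p\le(1\vee p2^r)(\Delta\vee\epsilon_r)$,

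$$
V\le4^{s-r}(1\vee p2^r)\,d^*.\tag{5}
$$

Say that a sub-optimal arm has *rank* $a$ if $2^{1-a}\le\Delta_i<2^{2-a}$. Ranks are positive integers, and the largest is $\ell$. By (3), every arm of rank less than $s$ is eliminated.

**Phases $s\le\ell$.** Taking $r=s-2$ in (5) gives $V\le16d^*$. List $0$ and the ranks that occur in increasing order. Let $a,a'$ be the consecutive entries with $a<s\le a'$.

Active sub-optimal arms have rank at least $a'$, so $\delta\le2^{2-a'}$. Also $h_{\min}\le2^{2-a}$, because either $a=0$ or an arm of rank $a$ is eliminated. Thus $k\le s-a+2\le3(a'-a)$, and

$$
\delta/p=2^sk\delta\le12(a'-a)\,2^{s-a'}.
$$

The right-hand side sums to at most $24(a'-a)$ over $s\in(a,a']$, and hence to at most $24\ell$ over all $s\le\ell$. By (4), these phases contribute at most $\ell\,(2\ell+24\ell)\,16d^*=416\,\ell^2d^*$.

**Phases $s>\ell$.** Here $A=I^*$ and $\delta=0$. Moreover $h_{\min}\ge\Delta_{\min}/2\ge2^{-\ell}$, so $k\ge s-\ell$ and $s/k\le2\ell$.

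The phase contributes nothing unless $x_s$ puts weight on a sub-optimal arm $j$. Removing that weight and adding the same amount to every arm of $I^*$ preserves the covering constraints, thanks to the self-loops. Optimality therefore forces $p|I^*|\ge h_j\ge\Delta_{\min}/2$.

Since $2^S>|I^*|/(2\Delta_{\min})$, it follows that $p2^S>1/4$, and in particular $s\le S+1$. Now (4), and (5) with $r=S$, give

$$
s\,\langle x_s,\Delta\rangle\le2s\cdot4^{s-S}\cdot4p2^S\,d^*=\frac{8s}{k}\,2^{s-S}d^*\le16\,\ell\,2^{s-S}d^*.
$$

The sum over $s\le S+1$ is at most $64\,\ell d^*$. ∎

### A.4 Proof of Theorem 5.4

Given the earlier phases, the expected regret of phase $s$ is at most $2\alpha s\langle z_s,\Delta\rangle$. By (2), a phase $s>s_0$ can begin within the first $T$ rounds only if $4^{s-1}<T$, which implies $s\le\log T$. It thus suffices to bound the expected sum of $s\langle z_s,\Delta\rangle$ over $s=s_0$ and $s_0<s\le\log T$.

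- In phase $s_0$, we have $B=\emptyset$ and take $y_{s_0}=0$. All prices are equal, so comparison with a dominating set gives $\|z_{s_0}\|_1\le\gamma4^{s_0}$. This phase contributes $O(\gamma\sqrt K\log K)$.
- By Lemma 5.1 and (2), invalid phases contribute at most $\sum_{s>s_0}s\cdot2K4^s\cdot2^{1-8s}\le4\sum_s s4^{-s}=O(1)$ in expectation.
- Audits occur only at powers of two, and those up to $\log T$ sum to at most $2\log T$. By Lemma 5.2, audits in valid phases contribute at most $16c^*\log T+4K\sum_s s2^{-s/2}=O(c^*\log T+K)$.
- By Lemma 5.3, search in valid phases contributes at most $480\,\ell^2d^*$.

Adding the four contributions proves the theorem. ∎

## B Regret lower bounds

### B.1 A change of measure

Fix an algorithm and a horizon $T$. Let $x_j$ be the expected number of plays of arm $j$ under $\mu$. We use the following standard argument (see Lattimore and Szepesvári, 2020, Chapters 14 and 15).

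**Lemma B.1.** *Suppose that $\Delta_i\le2\epsilon$ and $x_i\le T/2$, and that either $x(N_i)\le1/(72\epsilon^2)$ or $T=1$. If $\mu_i$ is raised to $\mu^*+\epsilon$, the regret on the new instance is at least $\epsilon T/4$.*

*Proof.* Each observation of $i$ has Kullback–Leibler divergence at most $9\epsilon^2$ between the two instances. In the first case, the chain rule bounds the divergence between the two histories by $9\epsilon^2x(N_i)\le1/8$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the laws of $(i_1,\dots,i_T)$ are within total variation $1/4$. If $T=1$, these laws coincide.

In the new instance, $i$ is therefore played at most $3T/4$ times in expectation, and every other arm has gap at least $\epsilon$. ∎

### B.2 Proof of Lemma 6.1

Write $\epsilon=\epsilon_s$, $D=D(s)$ and $c=1/432$, and let $T=\lceil cD/\epsilon\rceil$. If $\langle x,\Delta\rangle\ge cD$, take $\mu'=\mu$. Otherwise it suffices to find $i\in\Gamma_s$ to which Lemma B.1 applies, since $\Delta_i+\epsilon\le2(\Delta_i\vee\epsilon)$ and $\epsilon T/4\ge D/1728$.

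Because $s\le S$, either $|I^*|\ge2$ or $\Delta_{\min}\le\epsilon$. Hence $|\Gamma_s|\ge2$. If $T=1$, take the least played arm of $\Gamma_s$.

If $T\ge2$, then $\epsilon T\le2cD$, so $\langle x,\Delta\vee\epsilon\rangle<3cD$. Thus $x/(3c)$ is infeasible for (LP2), and some $j\in\Gamma_s$ has $x(N_j)<3c/\epsilon^2$. If $x_j\le T/2$, take $i=j$. Otherwise $T<6c/\epsilon^2=1/(72\epsilon^2)$, and any other arm of $\Gamma_s$ will do. ∎

### B.3 Proof of Theorem 4.1

Let $\rho=\lfloor((K-1)/2)^{1/4}\rfloor\ge3$. Split the arms into a set $U$ of size $\rho^4$, a set $W$ of size at least $\rho^4$, and one arm $o$. Partition $U$ into cliques of size $\rho$. Join each arm of $U$ to its own partner in $W$, and join $o$ to all of $W$.

In the base instance, $o$ has mean $1/2$, the arms of $W$ have gap $\epsilon/\rho^2$, and the arms of $U$ have gap $\epsilon$. Let $T=\lfloor\rho^4/(144\epsilon^2)\rfloor$.

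**Case $x(U)\ge T/\rho$.** The regret on the base instance is at least $\epsilon T/\rho=\Omega(\rho^3/\epsilon)$. In (LP1), we can cover $W$ at no cost with $o$, and cover $U$ by giving weight $\epsilon^{-2}$ to each partner. Hence $c^*+1/\Delta_{\min}\le2\rho^2/\epsilon$.

**Case $x(U)<T/\rho$.** Now $\sum_{i\in U}x(N_i)\le\rho\,x(U)+x(W)\le2T$. Some $i\in U$ therefore has $x(N_i)\le2T/\rho^4$, and Lemma B.1 gives regret $\Omega(\rho^4/\epsilon)$ once its mean is raised. In the new instance, all other arms have gaps in $[\epsilon,2\epsilon]$. The arm $o$ and one arm from each clique dominate the graph, so $c^*+1/\Delta_{\min}\le(2\rho^3+3)/\epsilon$.

In both cases the optimal arm is unique, and the ratio is $\Omega(\rho)=\Omega(K^{1/4})$. ∎

### B.4 The convention on logarithms

Suppose that some algorithm satisfied (1) with the factor $\log^2(1/\Delta_{\min})$ allowed to tend to zero. Take a star with $n$ leaves of mean $1-\epsilon$ and a center of mean $0$, where $\epsilon=n^{-2/3}$ and $n$ is large. Here $c^*=0$ and $d^*\le2n^2$, so the regret would be $O(n\log n)$. The center would then be played $o(\epsilon^{-2})$ times in expectation.

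At $T=\lfloor n/(144\epsilon^2)\rfloor$, Lemma B.1 applies to the least played leaf and gives regret $\Omega(n^{5/3})$ on the new instance. That instance has $c^*,d^*\le\epsilon^{-2}$, as playing the center shows. So (1) would bound its regret by $O(n^{4/3}\log^2n)$, a contradiction.
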